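# A Cube-Root Law for Probabilistically Constrained Programming with Variable Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study probabilistically constrained programs whose reliability level is a decision variable, rewarded in the objective with a weight $a$. The distribution is represented by $N$ scenarios, at most $K$ of which may be violated. For a worst-case list of scenarios, all $K+1$ reliability levels become optimal as $a$ varies. We prove that independent sampling reduces this number to about its cube root.

Consider one joint linear constraint with $r$ rows and $n$ variables, a linear reward, any distribution, and any feasible set and revenue function fixed before sampling. The expected number of levels that are optimal for some $a\in[a_0,a_1]$ is
$$O\big((n\ln (rN))^4\,(1+\ln(a_1/a_0))^{2/3}\,K^{1/3}\big).$$
The result extends to rewards whose derivative has a Lipschitz logarithm, and to constraint families of finite VC dimension. We also treat the Boolean model with a weighted separable cost and no lower bound on reliability. For fixed $n$ and a fixed compact range of positive weights, only $N^{n/3}(\ln N)^{O(n)}$ of its roughly $N^n$ recombinations are ever optimal, in expectation. In fixed dimension, both bounds are tight up to logarithmic factors. The proofs rest on a new isolation theorem on the Boolean cube.

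**Key words:** chance-constrained programming, variable reliability, parametric optimization, Boolean modeling, cube-root asymptotics

## 1 Introduction

In this paper, we determine how many trade-offs between revenue and reliability a sampled variable-risk model can offer. We consider the multi-objective problem of Lejeune and Shen [12], with a general feasible set and revenue function:

$$\textbf{MOPCP}(a):\qquad \max\ v(x)+a\,\eta(p)\quad\text{subject to}\quad x\in X,\qquad \mathbb P_N\big(T(\xi)x\le d\big)\ge p\ge \underline p. \tag{1}$$

Here $\mathbb P_N$ is the empirical distribution of $N$ independent copies of $\xi$, and $T(\xi)$ is an $r\times n$ technology matrix. The reward $\eta$ is increasing, and $a>0$ is the scalarization parameter. The set $X$ and the function $v$ are arbitrary, but they do not depend on the sample.

A feasible decision violates at most $K=\lfloor(1-\underline p)N\rfloor$ scenarios, and we assume $1\le K\le N$. An optimal $p$ is one of the levels $1-k/N$, $k=0,\dots,K$. We denote by $Z$ the number of levels that occur in an optimal solution for at least one $a\in[a_0,a_1]$. Ties are included.

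Models that price reliability go back to Evers [4]; see also Elçi et al. [3]. They are an alternative to solving a fixed-reliability problem at many levels, as in Rengarajan and Morton [18]. The number $Z$ is central to this comparison. It measures how much of the efficient frontier can be reached by choosing $a$, and it governs the cost of a complete sensitivity analysis.

Lejeune and Shen [12, Section 5.3] examine this question numerically. With $N=1500$ and $K=375$, they vary $a$ by a factor of 100 and generally find only five to seven optimal levels. No deterministic property of (1) forces so few, since $Z=K+1$ is possible with a single variable (Section 6). We ask whether sampling does.

The closest results are one-dimensional and come from shape-constrained statistics. Groeneboom [6] shows that the least concave majorant of an empirical distribution function has of order $N^{1/3}$ vertices when the density is smooth and strictly decreasing. Meyer and Woodroofe [14] obtain an upper bound of this order for monotone regression with Gaussian errors. Without distributional assumptions, Rossellini et al. [19] determine the worst-case number of pieces in binary isotonic regression, which has order $N^{2/3}$. Kim and Pollard [10] establish cube-root convergence of multivariate empirical optimizers under curvature conditions, but a convergence rate does not bound the number of distinct optimizers. To our knowledge, no bound sublinear in $K$ was available for (1) in general.

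Our main contribution, Theorem 2, is the distribution-free bound
$$\mathbb E Z\le C\,\Lambda^4\,\Gamma^{2/3}K^{1/3}. \tag{2}$$
For (1) with $N\ge2$, we have $\Lambda=O(n\ln(rN))$. For a linear reward, $\Gamma=1+\ln(a_1/a_0)$, and a nonlinear reward adds a curvature term to $\Gamma$. The distribution may have atoms and dependent components, and $X$ may be nonconvex or discrete. For linear programs with bounded integer data and a linear reward, the result covers all $a>0$ at once (Corollary 1).

Our second contribution concerns the Boolean framework of [11, 12]. That framework selects a *recombination* $\omega$, a vector built from coordinates of the scenarios, and protects against all scenarios $\xi\le\omega$. It is in general only an inner approximation of (1), as Luedtke [13] showed. We do not use any equivalence between the two models, and (2) applies to each. Theorem 3 goes further for the Boolean model with separable cost and no lower bound on reliability. When $n$ cost weights vary independently over a fixed range, the expected number of optimal recombinations is at most $N^{n/3}$ times a polylogarithmic factor, for fixed $n$.

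The proofs use the following idea. Two solutions that are optimal for nearby weights and have nearby reliability levels are almost tied. A small random change of the sample then eliminates one of them. We construct such a change so that it can never help the solution it targets and barely alters the law of the sample. Few solutions can therefore be eliminated, and so few can be almost tied.

This argument is related to the isolation lemmas of Mulmuley et al. [17] and Beier and Vöcking [1], and to Kane's use of monotonicity in sensitivity bounds [9]. The new features are that the separation grows like the square root of the Hamming distance, and that it applies to all optimizers over a range of weights. We borrow double sampling from Vapnik and Chervonenkis [20], random clustering from Miller et al. [15], and a parametrization of monotone sets from Minty [16].

Section 2 represents the sample on a Boolean cube, and Section 3 proves the isolation theorem. Sections 4 and 5 count optimal levels and recombinations. Section 6 gives the lower bounds, and Section 7 concludes.

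Throughout, $C$ and $c$ are positive absolute constants, while $C_n$ and $c_n$ depend only on $n$. Their values may change between occurrences. Random counts are assumed measurable, which is automatic in the mixed-integer linear case.

## 2 Boolean Modeling of the Sample

### 2.1 Construction of Patterns

Draw a *pool* of $2N$ independent scenarios, indexed by $I=\{1,\dots,2N\}$. A uniformly random $N$-element subset $S\subseteq I$ gives a sample with the required law. We condition on the pool, and all our upper bounds hold for every pool.

The *pattern* of a decision $x$ is the set $A_x\subseteq I$ of scenarios that it violates. Let $M$ bound the number of distinct patterns for every pool, and put
$$\Lambda=\ln(4MN),\qquad h(x,y)=|A_x\triangle A_y|.$$

The linear form of the constraint matters only through $M$. We may therefore let each decision have an arbitrary violation event. The standard bounds for hyperplane arrangements and VC classes give:

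- $M\le(2Nr+1)^n$ for (1);
- $M\le(2N+1)^n$ for the Boolean model, whose violation events are $\{\xi\not\le\omega\}$;
- $M\le(2N+1)^V$ for violation events of VC dimension $V$.

In Sections 2 and 3, $\mathcal X$ is a fixed set of at most $M$ decisions.

### 2.2 States and Moves

We let both the sample and the number of permitted violations vary.

**Definition 1.** A *state* is a pair $\zeta=(S,\kappa)$ with $S\subseteq I$ and $\kappa\in\mathbb Z$. The *slack* of $x$ is $s_x=\kappa-|A_x\cap S|$. A *move against $x$* is a set $U\subseteq S\triangle A_x$. It leads to the state
$$\zeta'=(S\triangle U,\ \kappa+|U\cap A_x|).$$

A move against $x$ deletes scenarios that $x$ satisfies and inserts scenarios that $x$ violates. It raises $\kappa$ once for each insertion. Checking the two kinds of elements of $U$ gives the new slacks:
$$s'_y=s_y+|U\cap(A_x\triangle A_y)|,\qquad y\in\mathcal X. \tag{3}$$
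Thus the slack of $x$ is unchanged and no other slack decreases.

**Definition 2.** A *selection* assigns to each state a set $W(\zeta)\subseteq\mathcal X$ of *winners*. It is *consistent* if $x\in W(\zeta')$ implies $x\in W(\zeta)$ whenever $\zeta'$ is obtained from $\zeta$ by a move against $x$. Such a move *eliminates* $x$ if $x\in W(\zeta)\setminus W(\zeta')$.

This is a two-sided relative of the consistency property used in scenario optimization [5].

**Definition 3.** A *reference law* of width $w\ge1$ is the law of the following state. The set $S$ is uniform among all subsets of $I$, and
$$\kappa=\kappa_0+\chi|S|+G.$$
Here $\kappa_0\in\mathbb Z$ and $\chi\in\{0,1\}$ are fixed. The integer $G$ is independent of $S$, with $\mathbb P(G=j)$ proportional to $e^{-|j|/w}$.

We have $\mathbb E|G|=1/\sinh(1/w)\le w$ and $\mathbb P(-w\le G\le0)\ge1/4$.

The next lemma returns us to samples of size exactly $N$. Let $\mu_N$ and $\mu$ be the uniform measures on the $N$-element subsets of $I$ and on all its subsets, respectively. The proof is in Appendix A.

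**Lemma 1.** Let $J\subseteq I$ satisfy $|J|\ge N/2$, and let $\mathcal E$ be a family of $N$-element sets. Let $\mathcal E^+$ (resp., $\mathcal E^-$) consist of the sets obtained from a member of $\mathcal E$ by inserting (resp., deleting) zero or more elements of $J$. For either sign,
$$\mu_N(\mathcal E)\le C\sqrt\Lambda\,\mu(\mathcal E^\pm)+e^{-2\Lambda}.$$

## 3 Isolation of Winners

Fix parameters
$$\varepsilon=10^{-5},\qquad h_0=(\Lambda/\varepsilon)^2,\qquad \Delta\ge h_0,\qquad \delta=\frac{\varepsilon}{\Lambda\sqrt\Delta},\qquad w\ge\Lambda\sqrt\Delta. \tag{4}$$
In this section, $W$ is a consistent selection and $\zeta$ has a reference law of width $w$.

**Definition 4.** A pair $\{x,y\}\subseteq W(\zeta)$ is *fragile* if $h(x,y)\ge h_0$ and, for each of its two members, every move $U$ against that member with
$$|U\cap(A_x\triangle A_y)|>\delta\min\{h(x,y),\Delta\}$$
eliminates it. Let $\alpha(\zeta)$ be the largest size of a subset of $W(\zeta)$ that contains no fragile pair.

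**Theorem 1.** $\ \mathbb E|W(\zeta)|\le2\,\mathbb E\alpha(\zeta)+20$.

### 3.1 Random Moves and Random Regions

We first show that a sparse random move within a small region rarely eliminates its target.

**Lemma 2.** Fix $x\in\mathcal X$, a set $R\subseteq I$ of size $m$, and $\rho\in(0,1/2]$. Form $U$ by choosing each element of $R\cap(S\triangle A_x)$ independently with probability $\rho$. Then
$$\mathbb P(U\text{ eliminates }x)\le\Big(\frac{m\rho}{w}+m\rho^2+6\rho\sqrt{m\Lambda}\Big)\mathbb P\big(x\in W(\zeta)\big)+e^{-8\Lambda}.$$

*Proof.* Let $\zeta'=(S',\kappa')$ be the new state, and let $E$ be the set of states at which $x$ wins. By consistency, the probability of elimination equals $\mathbb P(\zeta\in E)-\mathbb P(\zeta'\in E)$. We compare the two laws.

The elements of $I$ belong to $S'\triangle A_x$ independently, with probability $(1-\rho)/2$ inside $R$ and $1/2$ outside. Hence the density of $S'$ with respect to $\mu$, evaluated at a set $S$, is
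$$(1-\rho)^F(1+\rho)^{m-F},\qquad F=|R\cap(S\triangle A_x)|.$$

Put $G'=\kappa'-\kappa_0-\chi|S'|$. The difference $G'-G$ equals $|U\cap A_x|$ if $\chi=0$, and $|U\setminus A_x|$ if $\chi=1$. Since $G$ is independent of $(S,U)$,
$$\mathbb P(G'=j\mid S,U)\ge e^{-|U|/w}\,\mathbb P(G=j).$$
Given $S'$, an element of $R$ belongs to $U$ with probability either $0$ or $\rho/(1+\rho)$. Jensen's inequality gives $\mathbb E[e^{-|U|/w}\mid S']\ge e^{-m\rho/w}$.

The density of $\zeta'$ with respect to the reference law is therefore at least $e^{-\Psi}$, where
$$\Psi=\frac{m\rho}{w}-\frac m2\ln(1-\rho^2)+\Big(F-\frac m2\Big)\ln\frac{1+\rho}{1-\rho}.$$
So the probability of elimination is at most $\mathbb E[\mathbf 1_E(1-e^{-\Psi})]$.

For $\rho\le1/2$, we have $-\ln(1-\rho^2)\le2\rho^2$ and $\ln\frac{1+\rho}{1-\rho}\le3\rho$. By Hoeffding's inequality [7], $F-m/2\le2\sqrt{m\Lambda}$ outside an event of probability at most $e^{-8\Lambda}$. The bound $1-e^{-\Psi}\le\min\{1,\Psi\}$ finishes the proof. $\square$

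The region must be chosen before the state is known. It must nevertheless contain scenarios that distinguish $x$ from whichever rival turns out to be almost tied with it. The exponential shifts of Miller et al. [15] achieve this for at least one member of the pair.

**Lemma 3.** For every $H>0$, there is a random map $\pi:\mathcal X\to\mathcal X$ such that

(i) $\mathbb E\,h(x,\pi(x))\le4H\Lambda$ for every $x$;

(ii) $\mathbb P(\pi(x)=\pi(y))\ge1/2$ whenever $h(x,y)\le H$.

*Proof.* Let $Y_z$, $z\in\mathcal X$, be independent exponential variables with mean $4H$. Let $\pi(x)$ be the almost surely unique maximizer of $Y_z-h(x,z)$. Comparison with $z=x$ gives $h(x,\pi(x))\le\max_zY_z$. The expectation of this maximum is at most $4H(1+\ln M)\le4H\Lambda$, which proves (i).

For (ii), condition on all variables except $Y_z$. Up to a null event, $\pi(x)=z$ exactly when $Y_z$ exceeds some threshold $\tau$. If $Y_z>\tau+2H$, the triangle inequality also gives $\pi(y)=z$. For every real $\tau$,
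$$\mathbb P(Y_z>\tau+2H)\ge e^{-1/2}\,\mathbb P(Y_z>\tau).$$
Taking expectations and summing over $z$ proves (ii). $\square$

### 3.2 Proof of Theorem 1

For each state, fix a maximal collection of disjoint fragile pairs, and let $\nu$ be its size. The remaining winners contain no fragile pair, so
$$|W|\le2\nu+\alpha. \tag{5}$$

Let $H$ range over the powers of two in $[h_0,4N]$. There are at most $2\Lambda$ of them. Let $\nu_H$ count the chosen pairs with $H/2<h(x,y)\le H$, so that $\nu=\sum_H\nu_H$. Define
$$t_H=\lfloor\delta\min\{H,\Delta\}\rfloor+1,\qquad \rho_H=16t_H/H,\qquad \lambda_H=\rho_H\Lambda\sqrt H.$$
By (4),
$$\lambda_H\le16\varepsilon\Big(\sqrt{h_0/H}+\min\big\{\sqrt{H/\Delta},\sqrt{\Delta/H}\big\}\Big).$$
Summing three geometric series gives $\sum_H\lambda_H\le170\varepsilon$. In particular, $\rho_H\le\lambda_H\le1/2$.

For each $H$, draw the map $\pi$ of Lemma 3 independently of $\zeta$, and set $R_x=A_x\triangle A_{\pi(x)}$. For each $x$ separately, start from $\zeta$ and perform the move of Lemma 2 with region $R_x$ and rate $\rho_H$. Let $D_H$ be the number of decisions eliminated by their own moves.

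*(i) Few winners are eliminated.* Average Lemma 2 over $\pi$, using Lemma 3(i) and Jensen's inequality, and sum over $x$. This yields
$$\mathbb ED_H\le\big(64\Lambda t_H/w+16\lambda_H\big)\,\mathbb E|W|+Me^{-8\Lambda}.$$
Since $\delta\Delta\ge1$, we have $t_H\le2\delta\Delta$, and hence $64\Lambda t_H/w\le128\varepsilon/\Lambda$. Therefore
$$\sum_H\mathbb ED_H\le(256+2720)\,\varepsilon\,\mathbb E|W|+1\le0.03\,\mathbb E|W|+1. \tag{6}$$

*(ii) Fragile pairs produce eliminations.* Call $S$ *balanced* if the following holds for all $x,y,z\in\mathcal X$ with $h(x,y)\ge h_0$: at least a quarter of the elements of $A_x\triangle A_y$ lie outside $S\triangle A_z$. By Hoeffding's inequality, $S$ is unbalanced with probability at most $M^3e^{-h_0/8}\le1/M$.

Fix a state with balanced $S$, and a pair $\{x,y\}$ counted by $\nu_H$. With probability at least $1/2$, we have $\pi(x)=\pi(y)=z$ for some $z$. In that case, every element of $A_x\triangle A_y$ lies in exactly one of $R_x$ and $R_y$. Moreover, an element of $R_x$ outside $S\triangle A_z$ belongs to $S\triangle A_x$, and likewise for $y$. Hence one member of the pair, say $x$, satisfies
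$$|(A_x\triangle A_y)\cap R_x\cap(S\triangle A_x)|\ge h(x,y)/8>H/16.$$

The number of these elements chosen by the move against $x$ is binomial, with mean at least the integer $t_H$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [8]. When at least $t_H$ of these elements are chosen, fragility implies that $x$ is eliminated.

The pairs are disjoint, so $\mathbb E[D_H\mid\zeta]\ge\nu_H/4$ whenever $S$ is balanced. Since $\nu\le M$, inequality (6) gives
$$\mathbb E\nu\le4\sum_H\mathbb ED_H+1\le0.12\,\mathbb E|W|+5.$$
Substituting in (5), we obtain $0.76\,\mathbb E|W|\le\mathbb E\alpha+10$. $\square$

## 4 The Number of Optimal Reliability Levels

**Theorem 2.** Suppose that $\eta'>0$ on $[\underline p,1]$ and that $\ln\eta'$ is Lipschitz there with constant $\gamma/(1-\underline p)$. In particular, $\gamma=0$ for a linear reward. Let $0<a_0\le a_1$, and put $\Gamma=1+\gamma+\ln(a_1/a_0)$. For every distribution of $\xi$, and every $X$ and $v$ fixed before sampling,
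$$\mathbb EZ\le C\Lambda^4\,\Gamma^{2/3}K^{1/3}.$$
This holds for any family of violation events with at most $M$ patterns on every pool, where $\Lambda=\ln(4MN)$.

If $K<\Gamma\Lambda^4/\varepsilon^3$, the theorem follows from $Z\le2K$. We therefore assume the opposite inequality and set
$$\beta=\Gamma/K,\qquad \Delta=\big(K/(\Gamma\Lambda)\big)^{2/3},\qquad w=\lceil\Lambda\sqrt\Delta\,\rceil.$$
Then (4) holds, $\beta\Delta\le1$, and $w\le K$.

### 4.1 An Auxiliary Formulation

For each pattern on which $v$ attains its supremum, keep one maximizing decision. Let $\mathcal X$ be the resulting set, with a fixed order. An optimal decision of (1) maximizes $v$ among the decisions with its pattern, so it can be replaced by a member of $\mathcal X$.

For a state $\zeta$ and a number $b>0$, consider
$$\textbf{AUX}(\zeta,b):\qquad\max\big\{v(x)-be^{-\beta s_x}:\ x\in\mathcal X,\ s_x\ge0\big\}.$$
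Its *winner* is the first maximizer in the fixed order, if the problem is feasible. By (3), a move against $x$ preserves the value and feasibility of $x$, and it can only improve those of its rivals. Thus the winners over any fixed set of values of $b$ form a consistent selection.

**Lemma 4.** There is an interval $\mathcal Q$ of length $5\Gamma$, independent of the sample, with the following property. If $|S|=N$ and the level $1-k^*/N$ is counted by $Z$, then for some $b$ with $\ln b\in\mathcal Q$, the winner of $\textbf{AUX}((S,K),b)$ violates exactly $k^*$ scenarios of $S$.

*Proof.* Put $g(k)=-\eta(1-k/N)$ and $\phi(k)=e^{\beta(k-K)}$. Consider the positive slopes
$$\sigma_k=\frac{g(k+1)-g(k)}{\phi(k+1)-\phi(k)},\qquad k=0,\dots,K-1.$$
Consecutive increments of $g$ have ratio in $[e^{-\gamma/K},e^{\gamma/K}]$. Hence $e^{-2\beta}\le\sigma_{k+1}/\sigma_k<1$. Since the slopes strictly decrease, there is a $\sigma\in[\sigma_{K-1}/2,\,2\sigma_0]$ with
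$$g(k)-g(k^*)<\sigma\big(\phi(k)-\phi(k^*)\big)\qquad\text{for all }k\ne k^*.$$

Let $x^*\in\mathcal X$ be optimal for the weight $a$, with $k^*$ violations. Any feasible $x$ with $k\neq k^*$ violations satisfies
$$v(x)-v(x^*)\le a\big(g(k)-g(k^*)\big)<a\sigma\big(\phi(k)-\phi(k^*)\big).$$
So every maximizer of $\textbf{AUX}((S,K),a\sigma)$ has $k^*$ violations. Finally, $\ln(a\sigma)$ lies in a fixed interval of length at most $\ln(a_1/a_0)+2\Gamma+\ln4\le5\Gamma$. $\square$

### 4.2 Counting under a Reference Law

Extend $\mathcal Q$ to the left by $\Gamma$, and call the result $\mathcal Q'$. Let $W^*(\zeta)$ be the set of winners of $\textbf{AUX}(\zeta,b)$ for $\ln b\in\mathcal Q'$.

**Lemma 5.** Under any reference law of width $w$ with $\mathbb E\max\{\kappa,0\}\le4K$,
$$\mathbb E|W^*|\le C\Lambda^{8/3}\Gamma^{2/3}K^{1/3}.$$

*Proof.* Divide $\mathcal Q'$ into $\lceil48\Gamma/\delta\rceil$ intervals of length at most $\delta/8$, called *windows*. Divide the nonnegative axis of slacks into intervals of length $\Delta$, called *blocks*. Let $W_Q$ be the selection of winners for the window $Q$.

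Take $x,y\in W_Q(\zeta)$ whose slacks lie in the same block. Then
$$j:=|s_x-s_y|\le\min\{h(x,y),\Delta\}.$$
Let $y$ win at $b'$. Suppose that $x$ wins at $b''$ after a move against $x$ containing $t$ elements of $A_x\triangle A_y$, where $\ln b',\ln b''\in Q$. By (3),
$$b''\big(e^{-\beta s_x}-e^{-\beta(s_y+t)}\big)\le v(x)-v(y)\le b'\big(e^{-\beta s_x}-e^{-\beta s_y}\big).$$
Rearrange and divide by $b''e^{-\beta s_y}$. Since $\beta j\le1$, we obtain
$$1-e^{-\beta t}\le(e^{\delta/8}-1)(e^{\beta j}-1)\le\delta\beta j/2.$$
The inequality $-\ln(1-u)\le2u$ for $0\le u\le1/2$ gives $t\le\delta j$. The same argument applies with $x$ and $y$ exchanged. Hence the pair is fragile whenever $j\ge h_0$.

Distinct winners have distinct integer slacks, because the comparison between two decisions with equal slack does not depend on $b$. A subset of $W_Q$ without fragile pairs therefore has at most $2h_0$ members in each block.

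Adding the optimality inequalities at two values of $b$ shows that the winner's slack is nondecreasing in $b$. This slack lies in $[0,\kappa]$. So the number of window–block combinations that contain a winner is at most
$$\lceil48\Gamma/\delta\rceil+\max\{\kappa,0\}/\Delta+1.$$
Apply Theorem 1 to each window and sum:
$$\mathbb E|W^*|\le Ch_0\big(\Gamma/\delta+K/\Delta\big)\le C\Lambda^2\big(\Gamma\Lambda\sqrt\Delta+K/\Delta\big).$$
Both terms in the last parentheses equal $(\Gamma\Lambda)^{2/3}K^{1/3}$. $\square$

### 4.3 Proof of Theorem 2

Let $\mathcal E_x$ be the family of $N$-element sets $S$ such that $|A_x\cap S|\le K-w$ and $x$ wins $\textbf{AUX}((S,K),b)$ for some $\ln b\in\mathcal Q$. Only $w$ levels have more than $K-w$ violations. Conditionally on the pool, Lemma 4 gives
$$\mathbb EZ\le w+\sum_{x\in\mathcal X}\mu_N(\mathcal E_x). \tag{7}$$

Let $S\in\mathcal E_x$, and let $0\le i\le w$ be an integer. Replacing $(K,b)$ by $(K-i,be^{-\beta i})$ preserves all objective values. It shrinks the feasible set, but it keeps $x$ feasible. Since $\beta w\le\Gamma$,
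$$x\in W^*(S,K-i),\qquad i=0,\dots,w. \tag{8}$$

We distinguish two cases for a decision with $\mathcal E_x\neq\emptyset$.

*(i) $|I\setminus A_x|\ge N/2$.* Take $J=I\setminus A_x$ in Lemma 1, and use the reference law with $\kappa=K+G$. Inserting elements of $J$ reverses a move against $x$. By (8) and consistency, $x\in W^*(S,\kappa)$ whenever $S\in\mathcal E_x^+$ and $-w\le G\le0$. Thus $\mu(\mathcal E_x^+)\le4\,\mathbb P(x\in W^*)$.

*(ii) $|I\setminus A_x|<N/2$.* Every $N$-element set now has more than $N/2$ elements in $A_x$, so this case occurs only if $K>N/2$. Take $J=A_x$, and use the reference law with $\kappa=K-N+|S|+G$. Deleting elements of $J$, and lowering $\kappa$ by their number, reverses a move against $x$. As before, $\mu(\mathcal E_x^-)\le4\,\mathbb P(x\in W^*)$.

The expectation of $\max\{\kappa,0\}$ is at most $K+w$ in case (i), and at most $K+N+w$ in case (ii). Each is at most $4K$ in its case. Lemmas 1 and 5, together with (7), give
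$$\mathbb EZ\le w+C\Lambda^{19/6}\Gamma^{2/3}K^{1/3}+Me^{-2\Lambda}.$$
Since $w\le2\Lambda^{2/3}K^{1/3}$ and $Me^{-2\Lambda}\le1$, averaging over the pool proves the theorem. $\square$

### 4.4 Consequences for Sensitivity Analysis

For data of bounded precision, the restriction on the range of $a$ can be removed.

**Corollary 1.** In (1), let $N\ge2$, $\eta(p)=p$ and $v(x)=q^{\mathsf T}x$. Let $X$ be defined by linear inequalities, bounds $0\le x\le u$, and possibly integrality restrictions. Suppose that these data, $d$, and all realizations of $T(\xi)$ are integers of absolute value at most $D$, where $D\ge2$. Then the expected number of levels that are optimal for some $a\in(0,\infty)$ is at most
$$C\big(n\ln(rN)\big)^4\big(n\ln(nD)+\ln N\big)^{2/3}K^{1/3}.$$

*Proof.* For each feasible $k$, the best revenue with at most $k$ violations has absolute value at most $nD^2$. Fix the satisfied scenarios and the integer coordinates. Cramer's rule then shows that this revenue is rational, with denominator at most $(nD)^n$. Distinct such revenues therefore differ by at least $(nD)^{-2n}$.

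For $a<(nD)^{-2n}$, an optimal solution maximizes revenue first and reliability second. For $a>2nD^2N$, it maximizes reliability first. Each of these two ranges contributes at most one level. Theorem 2 covers the range between them. $\square$

For a linear reward, the method of Eisner and Severance [2] recovers the optimal value as a function of $a$ with a number of solves proportional to the number of its linear pieces. Corollary 1 thus also bounds the expected number of solves in an exact sensitivity analysis. A sweep over fixed reliability levels uses $K+1$ solves.

The result also shows a limitation of pricing reliability. Maximize $x\in[0,1]$ subject to $\mathbb P_N(\xi x\le1)\ge p$, where $\xi$ has a density on $[1,2]$. Almost surely, all $K+1$ levels are Pareto optimal. For fixed $\underline p$, a fixed reward as in Theorem 2, and a fixed range of weights, the expected fraction of these levels that (1) can return tends to zero as $N$ grows.

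Theorem 2 applies to other sampled trade-offs as well.

**Corollary 2.** Consider a class of binary classifiers of VC dimension $V\ge1$, evaluated on $N\ge2$ independent labeled examples from any distribution. Its empirical ROC convex hull has at most $C(V\ln N)^4(\ln N)^{2/3}N^{1/3}$ Pareto-optimal vertices in expectation.

*Proof.* Condition on the labels and on the positive examples. The case without negative examples is trivial. Let $v$ count true positives. Treat the negative examples as scenarios and false positives as violations, with $\underline p=0$.

In terms of these counts, every edge of positive finite slope has slope in $[1/N,N]$. Each Pareto-optimal vertex is therefore optimal for a slope in this range, and distinct such vertices have distinct levels. Apply Theorem 2 with $\Gamma=1+2\ln N$. $\square$

## 5 The Number of Optimal Recombinations

Let $\xi$ take values in $\mathbb R^n_+$, and let $F_N$ be its empirical distribution function. Consider
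$$\textbf{REC}(\theta):\qquad\max\big\{F_N(z)-\theta^{\mathsf T}z:\ z\ge0\big\},\qquad\theta>0.$$
Every positive coordinate of a maximizer $z$ is the corresponding coordinate of a scenario $\xi^i\le z$. So there are at most $(N+1)^n$ candidates. An increasing change of each coordinate turns a weighted separable cost into this linear form.

Fix $\theta^0>0$ and $L\ge1$. Let $Z_{\rm rec}$ be the number of points that are optimal for some $\theta\in\prod_j[\theta_j^0,e^L\theta_j^0]$.

**Theorem 3.** For every distribution on $\mathbb R^n_+$ and every $N\ge2$,
$$\mathbb EZ_{\rm rec}\le C_n(\ln N)^{4n}(L^2N)^{n/3}.$$

*Proof.* Let $\mathcal X$ be the grid of points whose $j$th coordinate is zero or the $j$th coordinate of a pool scenario. Take $M=(2N+1)^n$, $A_z=\{i:\xi^i\not\le z\}$, and $f(z)=|S\setminus A_z|$. Put $\ell=\lceil L/\ln2\rceil$. After rescaling, it suffices to count the maximizers of $f(z)-\theta^{\mathsf T}z$ for $\theta\in[1,2^\ell]^n$.

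These maximizers lie in $\mathcal X$, and they are also the maximizers of $s_z-\theta^{\mathsf T}z$. By (3), the maximizers over any fixed set of weights form a consistent selection. This selection does not depend on $\kappa$.

Set $\Delta=(N/\ell)^{2/3}$. If $\Delta<h_0$, then $N<h_0(\ell^2N)^{1/3}$, and the bound $(N+1)^n$ suffices. Otherwise, use the parameters (4) and any reference law of width $\Lambda\sqrt\Delta$.

Cover the weights by the $\ell^n$ boxes $\prod_j[2^{i_j},2^{i_j+1}]$. In each box, divide $\theta_j$ by $2^{i_j}$ and multiply the $j$th coordinate of decisions and scenarios by $2^{i_j}$, so that $\theta\in[1,2]^n$. Partition the weights by a grid of side $\delta/n$ into *windows*, and the decisions by a grid of side $\Delta$ into *blocks*.

*(i) Fragility.* Let $y$ and $z$ be winners for the same window, with $y$ optimal at $\theta'$. Comparing $y$ with the coordinatewise minimum $y\wedge z$ gives
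$$\|(y-z)^+\|_1\le\theta'^{\mathsf T}(y-z)^+\le f(y)-f(y\wedge z)\le|A_z\setminus A_y|.$$
Adding the symmetric inequality, we obtain
$$\|y-z\|_1\le h(y,z). \tag{9}$$

Suppose that $y$ and $z$ also lie in the same block. Suppose further that $z$ is optimal at some $\theta''$ in the window after a move against $z$ containing $t$ elements of $A_y\triangle A_z$. Adding the two optimality inequalities and using (3) and (9) gives
$$t\le(\theta''-\theta')^{\mathsf T}(y-z)\le\frac\delta n\min\{h(y,z),n\Delta\}\le\delta\min\{h(y,z),\Delta\}.$$
By symmetry, the pair is fragile if $h(y,z)\ge h_0$.

*(ii) Winners without fragile pairs.* Let $\mathcal Y$ be a nonempty set of winners for one window and one block that contains no fragile pair. Its members have mutual distances $h<h_0$. Fix $z\in\mathcal Y$, and let $z^+$ and $z^-$ be the coordinatewise maximum and minimum of $\mathcal Y$.

By (9), $z_j^+-z_j\le h_0$ for every $j$. Optimality of $z$ then gives $f(z^+)-f(z)\le2nh_0$. The point $z^-$ is the minimum of at most $n$ members of $\mathcal Y$, so $f(z)-f(z^-)\le nh_0$. Thus at most $3nh_0$ scenarios of $S$ lie below $z^+$ but not below $z^-$.

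For $y\in\mathcal Y$, the coordinate $y_j$ is either $z_j^-$ or the $j$th coordinate of one of these scenarios. Hence
$$|\mathcal Y|\le(3nh_0+1)^n. \tag{10}$$

*(iii) Occupied window–block combinations.* If $z$ is optimal at $\theta$ and $z'$ at $\theta'$, then $(\theta-\theta')^{\mathsf T}(z-z')\le0$. Put $\hat\theta=n\theta/\delta$ and $\hat z=z/\Delta$. As in Minty's parametrization [16],
$$\|(\hat\theta-\hat z)-(\hat\theta'-\hat z')\|_2^2\ge\|\hat\theta-\hat\theta'\|_2^2+\|\hat z-\hat z'\|_2^2.$$
The optimal pairs for which $\hat\theta-\hat z$ lies in a given unit cube therefore occupy at most $C_n$ window–block combinations.

Return to the coordinates in which $\theta\in[1,2^\ell]^n$. Let $u_{j,i}$ be the largest value of $2^iz_j$ among the maximizers for weights with $\theta_j\in[2^i,2^{i+1}]$. Counting unit cubes in each box, the total number of occupied combinations is at most
$$C_n\prod_{j=1}^n\ \sum_{i=0}^{\ell-1}\Big(2+\frac n\delta+\frac{u_{j,i}}\Delta\Big). \tag{11}$$

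Let $z$ attain $u_{j,i}$. Halving $z_j$ cannot improve the objective. So at least $u_{j,i}/2$ scenarios of $S$ have their $j$th coordinate in $(z_j/2,z_j]$. In particular, $u_{j,i}\le4N$.

If $u_{j,i}\ge1$, these scenarios satisfy $1/2<2^i\xi_j\le4N$. A given scenario satisfies this condition for at most $C\Lambda$ values of $i$. It follows that $\sum_iu_{j,i}\le\ell+CN\Lambda$. Thus (11) is at most
$$C_n\big(\ell/\delta+N\Lambda/\Delta\big)^n\le C_n\Lambda^n(\ell^2N)^{n/3}.$$
The number of windows obeys the same bound.

*(iv) Conclusion.* Apply Theorem 1 to every window and use (10). Under $\mu$, the expected number of maximizers is at most $C_n\Lambda^{3n}(\ell^2N)^{n/3}$.

A maximizer $z$ remains one when elements of $I\setminus A_z$ are inserted, and also when elements of $A_z$ are deleted. One of these two sets has at least $N$ elements. Lemma 1 therefore transfers the bound to $\mu_N$, at the cost of a factor $C\sqrt\Lambda$ and an additive term at most $1$. Finally, $\Lambda\le C_n\ln N$. $\square$

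**Remark 1.** Theorem 3 applies as follows to the Boolean model with random technology matrix $(t_{ij}\xi_j)$. Suppose that $\xi\ge\omega^0>0$. Maximize $q^{\mathsf T}x+aF_N(\omega)$ subject only to $x\ge0$, $\omega\ge\omega^0$, and $\sum_jt_{ij}\omega_jx_j\le d_i$ for all $i$.

At an optimum, hold the products $\omega_jx_j$ fixed and put $\theta_j=q_j\omega_jx_j/a$. If $\theta>0$, the vector with coordinates $1/\omega_j^0-1/\omega_j$ solves $\textbf{REC}(\theta)$ for the scenarios transformed in the same way. So one list of $Z_{\rm rec}$ recombinations serves all data $(t,d,q,a)$ for which $\theta$ falls in the prescribed range.

## 6 Sampled versus Worst-Case Scenarios

We now show that the exponents above cannot be lowered, and that sampling is essential.

**Theorem 4.**

(i) For $1\le L\le K\le N$, there is a one-variable, one-row instance of (1), with linear revenue, linear reward and $a_1/a_0=e^L$, for which $\mathbb EZ\ge c(L^2K)^{1/3}$.

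(ii) For $1\le L\le N$, there are a distribution and a vector $\theta^0$ for which $\mathbb EZ_{\rm rec}\ge c_n(L^2N)^{n/3}$.

(iii) Already for $L=1$, there are deterministic lists of $N$ scenarios with $Z=K+1$, and lists with $Z_{\rm rec}\ge(N/n)^n$.

*Proof.* All three parts use one construction. Given an integer $m\ge1$ and a number $s>0$, put $\lambda=L/(2m)$ and $g_i=se^{(2i-1)\lambda}$. Let $N_i$ be the number of scenarios of type $i$, for $i=1,\dots,m$. Consider
$$\max_{0\le l\le m}\ \sum_{i\le l}(bN_i-g_i),\qquad b\in[1,e^L]. \tag{12}$$
The index $l$ is optimal at $b=e^{2l\lambda}$ provided that, for all $j\ge1$ for which the sums are defined,
$$\sum_{i=l+1}^{l+j}N_i\le jse^{\lambda}\qquad\text{and}\qquad\sum_{i=l-j+1}^{l}N_i\ge jse^{-\lambda}. \tag{13}$$
If each type has probability $s/N$, these sums are binomial with mean $js$. By the Chernoff bounds, (13) fails with probability at most
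$$2\sum_{j\ge1}\exp\big(-js\min\{\lambda,1\}^2/12\big). \tag{14}$$

*(i)* Take $m=\lfloor c(L^2K)^{1/3}\rfloor$. If $m=0$, any instance that always has an optimal solution proves the claim. Otherwise, take $s=K/(4m)$. Then $s\ge1/(4c)$ and $s\lambda^2\ge1/(16c^3)$. So (14) is at most $1/4$ when $c$ is small enough.

Put $x_l=1+\sum_{i>l}g_i$. Let $\xi=1/x_i$ with probability $s/N$ for each $i=1,\dots,m$, and let $\xi=1/x_0$ otherwise. Maximize $x+ap$ subject to $0\le x\le x_0$ and $\mathbb P_N(\xi x\le1)\ge p\ge1-K/N$.

By Markov's inequality, $\sum_iN_i\le K$ with probability at least $3/4$. On that event, the problem is (12) with $b=a/N$, up to an additive constant. Hence each $l\in\{1,\dots,m\}$ is optimal for some weight and has $N_l>0$, with probability at least $1/2$. Such indices give distinct levels, so $\mathbb EZ\ge m/2$.

*(ii)* Take $m=\lfloor c_n(L^2N)^{1/3}\rfloor$, where the case $m=0$ is again trivial, and take $s=N/(nm)$. For small enough $c_n$, (14) is at most $1/(2n)$. Let $\xi$ be uniform on the $nm$ points $(g_1+\dots+g_i)e_j$, where $e_j$ is the $j$th unit vector.

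The problem $\textbf{REC}(\theta)$ separates into $n$ copies of (12), with $b_j=1/(N\theta_j)$. Each of the $m^n$ points with indices in $\{1,\dots,m\}^n$ is optimal for some weight vector with probability at least $1/2$.

*(iii)* In the same instances, take $s=1$ and exactly one scenario of each type. Use $m=K$ in the first instance and $m=\lfloor N/n\rfloor$ in the second, where $m=0$ is trivial. Complete the list with scenarios that are never violated. Then (13) holds for every $l=0,\dots,m$. $\square$

The instance in part (i) has $M\le2N+1$, so the bounds of Theorems 2 and 4 differ there by a factor $O(\ln^4(2N))$. Part (i) also shows that the dependence on the range of weights cannot be removed for unrestricted data.

## 7 Conclusions and Future Research

For a fixed dimension and a fixed range of weights, we have determined the largest possible expected sensitivity of a sampled variable-risk model, up to logarithmic factors. The number of optimal reliability levels is at most of order $K^{1/3}$ for every distribution, and this order is attained. For the Boolean model with separable cost and no lower bound on reliability, the corresponding number of recombinations is $N^{n/3}$. In both cases, sampling reduces the worst-case count to about its cube root.

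Our constants are large. The theorems give growth rates, and they do not predict the particular counts reported in [12]. We do not know whether the logarithmic factors are needed in fixed dimension, or what the best dependence on the dimension is.

Two features of the portfolio models in [12] remain open. The first is a revenue function estimated from the same scenarios as the constraint. The second is a set of several reliability levels evaluated on one shared sample, as in the decentralized models. In both cases, a single scenario can help a decision against one rival and hurt it against another, so Definition 2 does not apply directly.

## APPENDIX

## A Proof of Lemma 1

Taking complements in $I$ exchanges insertion and deletion, so it suffices to treat $\mathcal E^+$. Put $m=|J|$ and $u=\sqrt{\Lambda/m}$. We use the bound $\binom{2N}{N}\ge4^N/(2\sqrt N)$.

If $u>1/24$, then $N\le C\Lambda$. In this case, $\mu_N(\mathcal E)\le2\sqrt N\,\mu(\mathcal E)$ and $\mathcal E\subseteq\mathcal E^+$ give the result. Assume now that $u\le1/24$.

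Let $\mathcal E_0$ consist of the members of $\mathcal E$ with $|S\cap J|\le m/2+um$. Hoeffding's inequality for sampling without replacement [7] gives $\mu_N(\mathcal E\setminus\mathcal E_0)\le e^{-2\Lambda}$.

Fix a set $B$ that equals $S\setminus J$ for some $S\in\mathcal E_0$, and put $l=N-|B|$. Let $\tau$ be the fraction of the $l$-element subsets of $J$ whose union with $B$ belongs to $\mathcal E_0$. A uniformly random $l$-element subset of a uniformly random $i$-element subset of $J$ is itself uniform. So for every $l\le i\le m$, at least a fraction $\tau$ of the $i$-element subsets of $J$ have their union with $B$ in $\mathcal E^+$.

For $l\le i<l+1/u$, we have $i+1\le m/2+3um$. Hence
$$\binom m{i+1}\Big/\binom mi=\frac{m-i}{i+1}\ge1-12u\ge e^{-24u}.$$
It follows that $\binom mi\ge e^{-24}\binom ml$ for $i=l,\dots,l+\lfloor1/u\rfloor$. There are at least $1/u$ such indices. Summing over them and over $B$ gives $|\mathcal E^+|\ge e^{-24}|\mathcal E_0|/u$.

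Since $m\ge N/2$, we conclude that
$$\mu_N(\mathcal E_0)\le2\sqrt N\,e^{24}u\,\mu(\mathcal E^+)\le C\sqrt\Lambda\,\mu(\mathcal E^+).\qquad\square$$
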